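# The Sample Complexity of the Whitened Cross-Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) is the singular value decomposition of the whitened cross-covariance matrix. We determine how many samples are needed to learn this matrix itself to error $\epsilon$ in spectral norm. For sub-Gaussian data in dimension $d$, the known bound is $O(d\log^2 d/\epsilon^2)$, with logarithms that come from perturbing a matrix square root. We show that the worst-case sample complexity of the empirical estimate is $\Theta(d/\epsilon^2+\ell d/\epsilon)$, where $\ell=\log(2+\min\{d,\log(1/\gamma)\})$ and $1/\gamma$ bounds the condition numbers of the auto-covariances. This estimate can therefore be inconsistent while all covariances and canonical correlations are estimated consistently. We then give a polynomial-time multiscale estimator that attains the optimal $\Theta(d/\epsilon^2)$ at every condition number. Both results hold for regular polynomial-tail distributions, and we also find the exact rate for bounded inputs. Finally, if only the leverage is bounded, every estimator needs $\Omega(d\log^2 d/\epsilon^2)$ samples in the worst case, which is more than covariance estimation requires.

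## 1 Introduction

Let $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ be centered random vectors with covariances $E_{xx},E_{xy},E_{yy}$, and put $d=d_x+d_y$. Let $\Sigma_{xx},\Sigma_{xy},\Sigma_{yy}$ be the empirical second moments of $N$ independent samples. Population CCA and its empirical risk minimization (ERM) version are solved by decomposing, respectively,

$$
T=E_{xx}^{-1/2}E_{xy}E_{yy}^{-1/2},\qquad \widehat T=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}.
$$

The entries of $T$ are the correlations between the features of the two views after symmetric (ZCA) whitening (Kessy et al., 2018). Its analogue for kernels is the normalized cross-covariance operator of Fukumizu et al. (2007).

Gao et al. (2019, Section 3.1) base their analysis of ERM on a bound for $\|\widehat T-T\|$. It costs $d\log^2d/\epsilon^2$ sub-Gaussian samples and requires $\epsilon=O(\gamma^2\log d)$. The logarithms come from a theorem of Mathias (1997): a relative perturbation of a matrix can be magnified by $\log d$ in its square root.

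For the canonical correlations this loss is easy to avoid. They are invariant under linear changes of coordinates in each view, so the analysis may assume $E_{xx}=I$ and $E_{yy}=I$. The same applies to the canonical variates; see Ma and Li (2020) for bounds without logarithms. The error $\|\widehat T-T\|$ has no such invariance, because a change of coordinates rotates $T$ and $\widehat T$ by *different* orthogonal matrices. We therefore ask:

> Does sampling noise ever trigger the logarithm in the matrix square root? If it does, must every estimator of $T$ pay for it?

To our knowledge these questions have not been considered before.

**Our contributions.** The answers depend on the class of distributions.

- First, we find the sample complexity of ERM up to constants for all three classes of Gao et al. (2019). For sub-Gaussian and regular polynomial-tail data it is $d/\epsilon^2+\ell d/\epsilon$. The logarithm leaves the leading term but survives in a bias term, already for a mixture of two Gaussians. For bounded data it is $\log d/(\gamma\epsilon^2)$.
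- Second, we give an explicit estimator that needs only $O(d/\epsilon^2)$ samples in the first two classes, which is minimax optimal. It also learns the whitening map $E_{xx}^{-1/2}$ to relative error $\epsilon$.
- Third, we show that under bounded leverage every estimator needs $\Omega(\ell^2d/\epsilon^2)$ samples. For badly conditioned data, learning $T$ is then strictly harder than learning its singular values.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a random matrix, $\|X\|_{L_q}=(\mathbb E\|X\|^q)^{1/q}$. Positive constants $c,C$ may change between appearances and depend only on the class parameters $C_0,r$ below. The relation $A\asymp B$ means $cB\preceq A\preceq CB$. "With high probability" means with probability at least $0.99$; any other fixed level only changes the constants. We put $\delta=\sqrt{d/N}$.

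## 2 Problem setup

**Assumptions.** All eigenvalues of $E_{xx}$ and $E_{yy}$ lie in $[\gamma,1]$ for some $\gamma>0$. No singular value gap is needed. We define

$$
\ell=\log\bigl(2+\min\{d,\log(1/\gamma)\}\bigr).
$$

This is of order $\log\log d$ when $1/\gamma$ is a power of $d$. It is of order $\log d$ for geometrically decaying spectra.

**Distribution classes.** Fix $r>1$ and a constant $C_0$ that is large enough in terms of $r$.

- **(Regular polynomial-tail; Srivastava and Vershynin, 2013.)** The pair $(x,y)$ is a linear image of a centered isotropic vector $g$ with $\mathbb P(\|Pg\|^2>t)\le C_0t^{-1-r}$ for all orthogonal projections $P$ and all $t>C_0\operatorname{rank}P$. We call this class *regular*. It contains the **sub-Gaussian** class, for $C_0$ depending on the sub-Gaussian constant.
- **(Bounded.)** Almost surely $\|x\|,\|y\|\le1$. This forces $\gamma\le1/\max\{d_x,d_y\}$.
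- **(Bounded leverage.)** Almost surely $\|E_{xx}^{-1/2}x\|^2,\|E_{yy}^{-1/2}y\|^2\le C_0d$.

The last class is the coordinate-free version of boundedness. The others are those of Gao et al. (2019).

**Measure of error.** We measure error in spectral norm. Define

$$
F_{xx}=E_{xx}^{-1/2}\Sigma_{xx}E_{xx}^{-1/2}-I,\qquad F_{xy}=E_{xx}^{-1/2}(\Sigma_{xy}-E_{xy})E_{yy}^{-1/2},
$$

and define $F_{yy}$ likewise. The *whitening error* of an estimate $S_x$ of $E_{xx}^{-1/2}$ is $\|S_xE_{xx}^{1/2}-I\|$. We have

$$
S_x\Sigma_{xy}S_y^\top=(S_xE_{xx}^{1/2})(T+F_{xy})(S_yE_{yy}^{1/2})^\top. \tag{1}
$$

Suppose that $\|F_{xy}\|$ and both whitening errors are at most $\epsilon\le1$. Since $\|T\|\le1$, the left side of (1) is then within $7\epsilon$ of $T$. Proofs of the results below are in the appendices.

## 3 The sample complexity of ERM

Our upper bounds for the regular class use one probabilistic fact: sampling error is smaller on smaller subspaces. Put $q=(3+r)/2$, so that $2<q<1+r$.

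**Proposition 1 (Concentration on subspaces).** *Let $g_1,\dots,g_n$ be independent copies of $g$, and let $\Theta_n=\frac1n\sum_i g_ig_i^\top-I$. Let $m>0$, and let $L,L'$ be fixed matrices with $\|L\|,\|L'\|\le1$ and $\|L\|_F^2,\|L'\|_F^2\le m$. Then*

$$
\|L^\top\Theta_nL'\|_{L_q}\le C\bigl(\sqrt{m/n}+m/n\bigr).
$$

**Roadmap for this section.** We first compute the inverse square root by a recursion on a binary tree, whose nodes at depth $j$ involve about $d2^{-j}$ dimensions each (Lemma 2). Proposition 1 makes the first-order errors summable over the depths, which gives Theorem 4. Theorem 5 shows that the second-order errors do accumulate.

### 3.1 Perturbation of the inverse square root

Let $H\succ0$ have size at most $d$, and let $F$ be symmetric with $\|F\|\le1/2$. Put

$$
H'=H^{1/2}(I+F)H^{1/2},\qquad W=W(H,F)=H'^{-1/2}H^{1/2}.
$$

Since $W^\top W=(I+F)^{-1}$, both $\|W\|$ and $\|W^{-1}\|$ are at most $\sqrt2$. For small $F$, the matrix $W$ is nearly orthogonal, and the issue is how far it rotates. For $t>0$ define

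$$
Q_t=\tfrac2\pi H^{1/2}(t^2I+H)^{-1},\quad R_t=H(t^2I+H)^{-1},\quad K_t=(I+FR_t)^{-1},\quad G_t=K_tF,
$$

with $R_\infty=0$ and $K_\infty=I$. As verified in Appendix B.2,

$$
\int_0^\infty Q_t\,dt=I,\qquad W=\int_0^\infty Q_tK_t\,dt,\qquad K_t=\bigl(I-G_t(R_t-R_b)\bigr)K_b. \tag{2}
$$

**The tree of $H$.** Let $\omega=\int_0^\infty\|Q_t\|\,dt$, and let $\mu$ be the probability measure on $(0,\infty)$ with density

$$
\frac12\left(\frac{\operatorname{tr}Q_t}{\operatorname{tr}I}+\frac{\|Q_t\|}{\omega}\right).
$$

Let $\mathcal D_j$ be the partition of $(0,\infty)$ into $2^j$ intervals of equal $\mu$-measure. An interval $J\in\mathcal D_j$ has a right endpoint $b_J$. It splits at a point $t_J$ into a left child $J_-$ and a right child $J_+$. Put

$$
A_J=\int_JQ_t\,dt,\qquad D_J=R_{t_J}-R_{b_J}.
$$

At depth $j$ we have

$$
\sum_{J\in\mathcal D_j}A_J=I,\qquad \operatorname{tr}A_J\le2d\,2^{-j},\qquad \|A_J\|\le\min\{1,2\omega2^{-j}\}. \tag{3}
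$$

We stop at depth $k=\lceil2\log_2\omega\rceil$. If $H$ has condition number $\kappa$, then $1\le\omega\le\min\{d,1+\log\kappa\}$. Hence $k\le C\ell$ whenever $\kappa\le3/\gamma$.

Given arbitrary matrices $\widehat G_J$ at the internal nodes, define

$$
\widehat K_{(0,\infty)}=I,\qquad \widehat K_{J_+}=\widehat K_J,\qquad \widehat K_{J_-}=(I-\widehat G_JD_J)\widehat K_J,\qquad \widehat W=\sum_{J\in\mathcal D_k}A_J\widehat K_J. \tag{4}
$$

With the exact inputs $\widehat G_J=G_{t_J}$, this is a Riemann sum for $W$. The next lemma shows that each input only needs to be accurate in the directions selected by $A_J$.

**Lemma 2 (Stability of the recursion).** *Let*

$$
\beta=\sum_{j<k}\max_{J\in\mathcal D_j}\bigl\|A_J^{1/2}(\widehat G_J-G_{t_J})A_J^{1/2}\bigr\|.
$$

*If $\beta\le1$, then $\|\widehat W-W\|\le C(\beta+\|F\|)$.*

The lemma does not require $W$ to be close to $I$, which will matter in Section 4. For ERM we take $\widehat G_J=0$, so that $\widehat W=I$.

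**Corollary 3.** *For every symmetric $F$ with $\|F\|\le1/2$,*

$$
\|W-I\|\le C\Bigl(\|F\|+k\|F\|^2+\sum_{j<k}\max_{J\in\mathcal D_j}\|A_J^{1/2}FA_J^{1/2}\|\Bigr).
$$

*In particular, $\|W-I\|\le C(k+1)\|F\|$.*

### 3.2 Approximating the whitened cross-covariance

**Theorem 4 (Upper bounds for ERM).** *Let $\epsilon\in(0,1)$. With high probability $\|\widehat T-T\|\le\epsilon$, provided that*

$$
\begin{aligned}
N&\ge C\Bigl(\frac d{\epsilon^2}+\frac{\ell d}{\epsilon}\Bigr)&&\text{for the regular class,}\\
N&\ge C\,\frac{\log d}{\gamma\epsilon^2}&&\text{for the bounded class,}\\
N&\ge C\,\frac{\ell^2d\log d}{\epsilon^2}&&\text{for the bounded-leverage class.}
\end{aligned}
$$

**Theorem 5 (ERM pays the logarithm).** *Let $d_x=d_y\ge C$, $\gamma\in(0,1]$, $\epsilon\le c$ and $N\le c(d/\epsilon^2+\ell d/\epsilon)$. There is an equal mixture of two centered Gaussians, satisfying our assumptions, for which $\|\widehat T-T\|\le\epsilon$ fails with probability at least $1/2$.*

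Such a mixture is sub-Gaussian with an absolute constant. For example, take $\gamma=e^{-d}$ and $N\asymp d\sqrt{\log d}$. Then $F_{xx},F_{xy},F_{yy}$ tend to zero in probability and all canonical correlations are learned, but $\|\widehat T-T\|$ does not tend to zero.

**Proof sketch.** Whitening a group of low-variance coordinates amounts to first regressing out the high-variance ones. Regressing out $p$ coordinates biases the residual covariance by about $p/N$. For Gaussian data this bias is a harmless multiple of the identity. In a mixture, the regression can be made to overfit only one component, and the bias then has the shape of that component's covariance. We choose a shape that the square root magnifies by $\ell$.

**Comparison to prior analysis.** The last bound of Corollary 3 is a version of the theorem of Mathias (1997) that holds for all $\|F\|\le1/2$. Its logarithm is the norm of triangular truncation. Both the dyadic argument and the extremal role of the Hilbert matrix are classical there (Kwapień and Pełczyński, 1970). See also McIntosh (1972) for square roots and Edelman and Mascarenhas (1995) for Cholesky factors. Lemma 2 adds a stable form of this decomposition for the full nonlinear map.

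The bias used in Theorem 5 is related to the inversion bias studied by Dereziński et al. (2021). For polynomial tails, the improvement from $\epsilon^{-2-2/r}$ in Gao et al. (2019) to $\epsilon^{-2}$ comes from Tikhomirov (2018), on which Proposition 1 rests.

## 4 Multiscale whitening

The bias of ERM is of order $d/N$ at each of about $\ell$ depths. It could be reduced by expanding $G_t$ in a Neumann series and estimating each factor from a separate batch. However, an expansion of order $p$ needs $p$ batches, and we can afford only a constant number of batches of size $d$.

We therefore let the order grow with the depth, even when the batches become smaller than $d$. At depth $j$ we take $p\approx2\log_2j$. The truncation error then decays like $j^{-2}$. The small batches inflate the noise by $p^{O(p)}$, but this is outweighed by the exponential decay of the dimension $d2^{-j}$.

> **Algorithm 1: Multiscale whitening of one view.**
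>
> **Input:** samples $x_1,\dots,x_N$, with $N$ even.
>
> 1. Let $H$ be the empirical covariance of the first half of the samples. Build the tree of $H$.
> 2. For $j=0,\dots,k-1$:
>    - Put $p=p_j=\lceil2\log_2(j+2)\rceil$. Form $p$ disjoint batches of size $\lfloor N/(2p)\rfloor$ from the second half.
>    - With $\Sigma^{(i)}$ the empirical covariance of batch $i$, put $\widehat F_i=H^{-1/2}\Sigma^{(i)}H^{-1/2}-I$.
>    - For $J\in\mathcal D_j$, put $\widehat G_J=\sum_{s=1}^{p}(-1)^{s-1}\widehat F_1R_{t_J}\widehat F_2R_{t_J}\cdots R_{t_J}\widehat F_s$.
> 3. Compute $\widehat W$ by (4).
>
> **Output:** $S_x=\widehat WH^{-1/2}$.

We run the algorithm on both views and set $\widetilde T=S_x\Sigma_{xy}S_y^\top$.

**Theorem 6 (Sample complexity of multiscale whitening).** *For the regular class, let $\epsilon\in(0,1)$ and $N\ge Cd/\epsilon^2$. With high probability,*

$$
\|S_xE_{xx}^{1/2}-I\|\le\epsilon,\qquad \|S_yE_{yy}^{1/2}-I\|\le\epsilon,\qquad \|\widetilde T-T\|\le\epsilon.
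$$

The algorithm needs no knowledge of $\gamma$, $\epsilon$, $r$ or $C_0$. The tree has at most $2\omega^2$ leaves, and $A_J,D_J,R_t$ are diagonal in the eigenbasis of $H$. Apart from the scalar computation of the split points, the cost is $O(\ell Nd^2+\ell d^3\log^2(3/\gamma))$ operations with high probability. We have not optimized the constants.

**Comparison to other debiasing methods.** Estimating a power series from independent batches is a known technique. Agarwal et al. (2017) use it for matrix inverses and Koltchinskii and Li (2023) for general smooth functionals. Chang and Kuchibhotla (2026) use expansions of growing order to treat scalar functionals of a precision matrix when $d\log^2N=o(N)$. These general bounds scale with norms of derivatives, and here the first derivative can already have norm of order $\ell$. They therefore do not give Theorem 6.

### 4.1 Lower bounds for all estimators

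**Theorem 7.** *Let $d_x=d_y\ge C$ and $\epsilon\le c$. For every estimator of $T$, some distribution in the indicated class makes its error exceed $\epsilon$ with probability at least $1/2$, if*

$$
\begin{aligned}
N&\le c\,\frac d{\epsilon^2}&&\text{for Gaussian inputs,}\\
N&\le c\,\frac{\log d}{\gamma\epsilon^2}&&\text{for the bounded class with }\gamma\le1/d_x,\\
N&\le c\,\frac{d(\ell^2+\log d)}{\epsilon^2}&&\text{for the bounded-leverage class.}
\end{aligned}
$$

The first two bounds use standard constructions. The third adapts the orthogonal system with large partial sums of Menchoff (1923). Under bounded leverage, $O(d\log d/\epsilon^2)$ samples suffice for the covariances (Rudelson, 1999), and hence for the canonical correlations. When $\ell\asymp\log d$, the matrix $T$ needs at least another factor of $\log d$.

**Table 1.** Samples needed to learn $T$ to error $\epsilon$. The earlier bounds require $\epsilon=O(\gamma^2\log d)$.

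| Class | Gao et al. (2019) | ERM | Best estimator |
|---|---|---|---|
| Sub-Gaussian | $O(d\log^2d/\epsilon^2)$ | $\Theta(d/\epsilon^2+\ell d/\epsilon)$ | $\Theta(d/\epsilon^2)$ |
| Polynomial-tail | $O(d(\log d/\epsilon)^{2+2/r})$ | $\Theta(d/\epsilon^2+\ell d/\epsilon)$ | $\Theta(d/\epsilon^2)$ |
| Bounded | $O(\log^2d/(\gamma^2\epsilon^2))$ | $\Theta(\log d/(\gamma\epsilon^2))$ | $\Theta(\log d/(\gamma\epsilon^2))$ |
| Bounded leverage | not treated | $O(\ell^2d\log d/\epsilon^2)$ | $\Omega(d(\ell^2+\log d)/\epsilon^2)$ |

## 5 Conclusion

The logarithm in the perturbation of the matrix square root has a statistical cost that depends on the data. Bounded inputs never incur it. For sub-Gaussian and regular polynomial-tail inputs, ERM incurs it through its bias, and a multiscale estimator avoids it. Under bounded leverage no estimator avoids it. In that last class our upper and lower bounds differ by a factor of at most $\log d$, and we leave this gap open.

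## Appendix A. Auxiliary lemmas

We use the following published results.

**Lemma 8 (Tikhomirov, 2018).** *Let $w_1,\dots,w_n\in\mathbb R^m$ be i.i.d., centered and isotropic, with $n\ge2m$. Suppose $\mathbb E|u^\top w_1|^p\le B$ for all unit $u$, where $p>4$. With probability at least $1-1/m$,*

$$
\Bigl\|\frac1n\sum_iw_iw_i^\top-I\Bigr\|\le C_{p,B}\Bigl(\frac1n\max_i\|w_i\|^2+\sqrt{m/n}\Bigr).
$$

**Lemma 9 (Hoffmann-Jørgensen; Ledoux and Talagrand, 1991, Proposition 6.8).** *Let $X_i$ be independent, symmetrically distributed random matrices with sum $S$. If $\mathbb P(\|S\|>t_0)\le(8\cdot3^q)^{-1}$, then $\mathbb E\|S\|^q\le2\cdot3^q(t_0^q+\mathbb E\max_i\|X_i\|^q)$.*

**Lemma 10 (Matrix Bernstein; Tropp, 2015, Section 1.6).** *Let $w_i$ be i.i.d. vectors of dimension at most $d$, with $\|w_i\|^2\le B$ and $\|\mathbb Ew_iw_i^\top\|\le2$. Then*

$$
\mathbb E\Bigl\|\frac1N\sum_iw_iw_i^\top-\mathbb Ew_1w_1^\top\Bigr\|\le C\Bigl(\sqrt{\frac{B\log d}N}+\frac{B\log d}N\Bigr).
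$$

**Lemma 11 (Fano; see Tsybakov, 2009, Chapter 2).** *Let $\mathcal P$ be a finite family of at least $16$ distributions whose matrices $T$ are pairwise more than $2\epsilon$ apart. Suppose that for some $P_0$, every $P\in\mathcal P$ satisfies $N\,\mathrm{KL}(P\|P_0)\le\frac14\log|\mathcal P|$. Then every estimator has error above $\epsilon$ with probability at least $1/2$ under some $P\in\mathcal P$.*

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

First let $L=L'=P$ be an orthogonal projection of rank $m$. View $w_i=Pg_i$ as isotropic vectors in $\mathbb R^m$. The tail assumption for rank one gives $\mathbb E|u^\top w_i|^{2q}\le C$ for unit $u$. If $m$ is below a constant, the claim follows by applying Rosenthal's inequality to each entry.

Suppose $m$ is large and $n\ge2m$. We have $\mathbb P(\max_i\|w_i\|^2>t)\le C_0nt^{-1-r}$ for $t>C_0m$. Since $q<1+r$, integration gives

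$$
\bigl\|\max_i\|w_i\|^2\bigr\|_{L_q}\le C(m+n^{1/(1+r)})\le C\sqrt{mn}.
$$

Apply Lemma 9 to $X_i=(w_iw_i^\top-w_i'w_i'^\top)/n$, where the $w_i'$ are independent copies. By Lemma 8 with $p=2q$ and Markov's inequality, we may take $t_0=C\sqrt{m/n}$. Jensen's inequality then gives $\|P\Theta_nP\|_{L_q}\le C\sqrt{m/n}$.

If $n<2m$, use $\sum_{i\le n}w_iw_i^\top\preceq\sum_{i\le2m}w_iw_i^\top$ to obtain the bound $Cm/n$.

Now let $L,L'$ be general and $m\ge1$. Put $A=LL^\top$ and $A'=L'L'^\top$. The quantity

$$
\|L^\top\Theta_nL'\|^q=\|A'^{1/2}\Theta_nA\Theta_nA'^{1/2}\|^{q/2}=\|A^{1/2}\Theta_nA'\Theta_nA^{1/2}\|^{q/2}
$$

is convex in each of $A$ and $A'$. The eigenvalues of $A$ lie in $[0,1]$ and sum to at most $\lceil m\rceil$. These constraints define a polytope with $0/1$ vertices, so $A$ is a convex combination of projections of rank at most $\lceil m\rceil$. The same holds for $A'$.

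It therefore suffices to bound $\|P\Theta_nP'\|_{L_q}$ for two such projections. This follows from the first case, applied to the sum of their ranges. Finally, for $m<1$, apply the case $m=1$ to $L/\sqrt m$ and $L'/\sqrt m$. ∎

### B.2 Proofs of Lemma 2 and Corollary 3

**Basic identities.** The scalar formula $\frac2\pi\int_0^\infty(t^2+\sigma^2)^{-1}dt=1/\sigma$ gives $\int Q_t\,dt=I$ and $W=\frac2\pi\int(t^2I+H')^{-1}H^{1/2}dt$. Direct multiplication shows that

$$
(t^2I+H')(t^2I+H)^{-1}H^{1/2}=H^{1/2}(I+FR_t),
$$

and hence

$$
(t^2I+H')^{-1}H^{1/2}=(t^2I+H)^{-1}H^{1/2}K_t. \tag{5}
$$

This proves the second identity in (2). The third follows from $K_t-K_b=K_t(K_b^{-1}-K_t^{-1})K_b$.

We have $\|K_t\|\le2$ and $\|G_t\|\le2\|F\|$. Also, $-\frac{d}{dt}R_t=2tH(t^2I+H)^{-2}\preceq\frac\pi2Q_t$. Therefore

$$
0\preceq R_t-R_{b_J}\preceq\tfrac\pi2A_J\qquad(t\in J), \tag{6}
$$

and the matrices in (6) commute.

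For the bounds on $\omega$, note that $1=\|\int Q_t\,dt\|\le\omega\le\int\operatorname{tr}Q_t\,dt\le d$. Between the extreme eigenvalues of $H^{1/2}$ we have $\|Q_t\|\le1/(\pi t)$. Each of the two remaining ranges of $t$ contributes $1/2$ to $\omega$. Thus $\omega\le1+\frac1{2\pi}\log\kappa$.

**Step 1: discretization.** Let $W_k=\sum_{J\in\mathcal D_k}A_JK_{b_J}$. For $t\in J\in\mathcal D_k$, equations (2), (3) and (6) give $\|K_t-K_{b_J}\|\le4\pi\omega2^{-k}\|F\|$. Integrating against $\|Q_t\|$ yields

$$
\|W-W_k\|\le4\pi\omega^22^{-k}\|F\|\le4\pi\|F\|. \tag{7}
$$

**Step 2: an additive family of norms.** Let $A_J'$ be defined like $A_J$, on the same interval, with $H'$ in place of $H$. Put $B_J=W^\top A_J'W$. Then $B_J=B_{J_-}+B_{J_+}$ and $\sum_{J\in\mathcal D_j}B_J=W^\top W$. We claim that

$$
K_{b_J}^\top A_JK_{b_J}\asymp B_J \tag{8}
$$

with absolute constants.

Let $J$ have endpoints $a<b\le\infty$, with the convention $1/\infty=0$. Put $Y=(I+H'/b^2)^{-1}H^{1/2}$. By (5),

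$$
K_b=H^{-1/2}(I+H/b^2)Y,\qquad W=H'^{-1/2}(I+H'/b^2)Y.
$$

So the two sides of (8) are $Y^\top\psi(H)Y$ and $Y^\top\psi(H')Y$, where

$$
\psi(\sigma^2)=\frac{(1+\sigma^2/b^2)^2}{\sigma^2}\cdot\frac2\pi\int_a^b\frac{\sigma\,dt}{t^2+\sigma^2}.
$$

Using $t^2+\sigma^2\asymp(t+\sigma)^2$, we get

$$
\psi(\sigma^2)\asymp\Bigl(1-\frac ab\Bigr)\frac{(1+\sigma/b)^3}{\sigma(\sigma+a)}\asymp\Bigl(1-\frac ab\Bigr)\Bigl(\frac1{\sigma^2+a\sigma}+\frac\sigma{b^3}\Bigr).
$$

The last step uses $a\sigma^2/b^3\le1+\sigma^3/b^3$. Consequently

$$
\psi(H)\asymp(1-a/b)\bigl((H+aH^{1/2})^{-1}+H^{1/2}/b^3\bigr),
$$

and likewise for $H'$. Now $\frac12H\preceq H'\preceq\frac32H$, and operator monotonicity of the square root gives $H^{1/2}\asymp H'^{1/2}$. Sums and inverses preserve the relation $\asymp$. Hence $\psi(H)\asymp\psi(H')$, which proves (8).

**Step 3: propagation of errors.** Put $\Gamma_J=\widehat G_J-G_{t_J}$ and $Z_J=K_{b_J}^{-1}\widehat K_J$, and let $\beta_j$ be the $j$th summand of $\beta$. The right endpoint of $J_-$ is $t_J$, so (2) and (4) give

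$$
Z_{J_+}=Z_J,\qquad Z_{J_-}=Z_J-K_{t_J}^{-1}\Gamma_JD_JK_{b_J}Z_J.
$$

Fix a unit vector $v$ and $J\in\mathcal D_j$. We use (8) for $J_-$, then $A_{J_-}\preceq A_J$ together with (6), and then (8) for $J$:

$$
\begin{aligned}
\|B_{J_-}^{1/2}(Z_{J_-}-Z_J)v\|
&\le C\|A_{J_-}^{1/2}\Gamma_JD_JK_{b_J}Z_Jv\|\\
&\le C\beta_j\|A_J^{1/2}K_{b_J}Z_Jv\|\le C\beta_j\|B_J^{1/2}Z_Jv\|.
\end{aligned}
$$

Let $e_j^2=\sum_{J\in\mathcal D_j}\|B_J^{1/2}(Z_J-I)v\|^2$, so that $e_0=0$. Additivity of $B_J$ and the triangle inequality give

$$
e_{j+1}\le e_j+C\beta_j(e_j+\|Wv\|).
$$

Hence $e_k\le\sqrt2(\exp(C\beta)-1)$, which is $O(\beta)$ for $\beta\le1$. Since $\sum_JA_J=I$, Cauchy–Schwarz and (8) give

$$
\|(\widehat W-W_k)v\|^2\le\sum_{J\in\mathcal D_k}\|A_J^{1/2}K_{b_J}(Z_J-I)v\|^2\le Ce_k^2.
$$

Together with (7), this proves Lemma 2.

For Corollary 3, take $\widehat G_J=0$ and use $\|G_t-F\|=\|FR_tG_t\|\le2\|F\|^2$. If $\beta>1$, replace Lemma 2 by the trivial bound $\|W-I\|\le1+\sqrt2\le3\beta$. ∎

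### B.3 Proof of Theorem 4

By (1) and the symmetry between the views, it suffices to bound $\|F_{xy}\|$ and $\|W-I\|$, where $H=E_{xx}$ and $F=F_{xx}$.

**Regular class.** We have $E_{xx}^{-1/2}x=U_xg$ and $E_{yy}^{-1/2}y=U_yg$, where $U_x,U_y$ have orthonormal rows. Thus $F_{xx}=U_x\Theta_NU_x^\top$ and $F_{xy}=U_x\Theta_NU_y^\top$. By Proposition 1, both have norm at most $C\delta$ with high probability.

The expected maximum of $2^j$ nonnegative variables is at most $2^{j/q}$ times their largest $L_q$ norm. By (3), Proposition 1 and $q>2$,

$$
\mathbb E\sum_{j<k}\max_{J\in\mathcal D_j}\|A_J^{1/2}FA_J^{1/2}\|\le C\delta\sum_{j\ge0}2^{j/q-j/2}\le C\delta.
$$

Markov's inequality and Corollary 3 now give $\|W-I\|\le C(\delta+\ell\delta^2)$ with high probability.

**Bounded class.** Apply Lemma 10 to the vector $(E_{xx}^{-1/2}x,E_{yy}^{-1/2}y)$. With high probability, $\|F\|$ and $\|F_{xy}\|$ are at most $C\sqrt{\log d/(\gamma N)}\le1/2$. We have $K_t-I=-FR_tK_t$ and $Q_t=\frac2\pi(t^2I+H)^{-1/2}R_t^{1/2}$. So on this event

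$$
\|W-I\|\le\frac4\pi\int_0^\infty\frac{\|R_t^{1/2}FR_t^{1/2}\|}{\sqrt{t^2+\gamma}}\,dt.
$$

The numerator is the sampling error of the covariance of $(t^2I+H)^{-1/2}x$. This vector has squared norm at most $1/(t^2+\gamma)$ and covariance $R_t\preceq I$. By Lemma 10, the integral has expectation at most

$$
C\sqrt{\frac{\log d}N}\int_0^\infty\frac{dt}{t^2+\gamma}\le C\sqrt{\frac{\log d}{\gamma N}}.
$$

Markov's inequality finishes this case.

**Bounded leverage.** Lemma 10 gives $\|F\|,\|F_{xy}\|\le C\sqrt{d\log d/N}$ with high probability. Apply the last bound of Corollary 3. ∎

### B.4 A perturbation that is magnified

For an integer $m$, let

$$
\Lambda=\operatorname{diag}(4^{-1},\dots,4^{-m},4^{-1},\dots,4^{-m}),\qquad \sigma_i=\Lambda_{ii}^{1/2},\qquad M_{ij}=\frac{\sigma_j}{\sigma_i+\sigma_j}.
$$

Let $V\in\mathbb R^{m\times m}$ have zero diagonal and entries $V_{ij}=1/(\pi(i-j))$ otherwise. Hilbert's inequality states that $\|V\|\le1$. For $\theta\in\mathbb R^m$ put

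$$
\Phi(\theta)=\begin{pmatrix}0&V\operatorname{diag}(\theta)\\ \operatorname{diag}(\theta)V^\top&0\end{pmatrix},\qquad\text{so that}\quad\|\Phi(\theta)\|\le\|\theta\|_\infty.
$$

**Lemma 12.** *Let $m\ge C$.*

1. *For symmetric $F$ we have $\|M\circ F\|\le C\|F\|\log m$. If $\|F\|\le c/\log m$, then*
$$
\|W(\Lambda,F)-I+M\circ F\|\le C\|F\|^2\log^2m.
$$
2. *For every $\theta$, we have $\|M\circ\Phi(\theta)\|\ge c\log m\,\bigl(\frac1m\sum_{j\le m/2}\theta_j^2\bigr)^{1/2}$.*

*Proof.* The tree of $\Lambda$ has depth $k\le C\log m$. Consider the holomorphic matrix function

$$
f(\lambda)=\int_0^\infty Q_t(I+\lambda FR_t)^{-1}dt,\qquad |\lambda|\,\|F\|\le\frac1{2k+2}.
$$

Define $K_t$, $G_t$ and $W_k$ with $\lambda F$ in place of $F$. The third identity in (2) and the bound (7), with $f(\lambda)$ in place of $W$, remain valid.

For a unit vector $v$, put $a_j^2=\sum_{J\in\mathcal D_j}\|A_J^{1/2}K_{b_J}v\|^2$. By (2), (6) and the triangle inequality, $a_{j+1}\le(1+\pi\|\lambda F\|)a_j$. Since $a_0=1$, we get $\|W_kv\|\le a_k\le e^{\pi/2}$. Thus $\|f\|\le C$ on the disc.

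Moreover $f(0)=I$ and $f'(0)=-\int Q_tFR_t\,dt=-M\circ F$, because

$$
\frac2\pi\int_0^\infty\frac{\sigma_i\sigma_j^2\,dt}{(t^2+\sigma_i^2)(t^2+\sigma_j^2)}=\frac{\sigma_j}{\sigma_i+\sigma_j}.
$$

Cauchy's estimates give part 1.

For part 2, let $u=(\mathbf 1_m,0)/\sqrt m$. Coordinate $m+j$ of $u^\top(M\circ\Phi(\theta))$ equals $h_j\theta_j/\sqrt m$, where

$$
\pi h_j=\sum_{i\le m,\ i\ne j}\frac1{(1+2^{j-i})(i-j)}\ge\frac23\sum_{s=1}^{m-j}\frac1s-1.
$$

For $j\le m/2$ this is at least $c\log m$. ∎

In the lower bounds we put $n=d_x=d_y$ and

$$
m=\bigl\lfloor\min\{\sqrt n,\log_4(1/\gamma)\}\bigr\rfloor-1,\qquad p=n-2m. \tag{9}
$$

When $\ell$ exceeds a large constant, Lemma 12 applies. We then also have $\log m\asymp\ell$, $p\ge n/2$ and $4^{-m-1}\ge\gamma$.

### B.5 Proof of Theorem 5

We first assume that $\ell\ge C$ and $N\ge Cd$. We construct a mixture for which, with high probability,

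$$
\|\widehat T-T\|\ge c\min\{1,\ell\delta^2\}-C\delta. \tag{10}
$$

**The distribution.** Take $m,p$ from (9), and let $\tau\in(0,1]$ be chosen later. Draw a fair sign $\zeta$. Given $\zeta$, draw independently

$$
z^{(1)}\sim\mathcal N(0,(1+\zeta)I_p),\qquad z^{(2)}\sim\mathcal N(0,I_{2m}+\zeta\Phi(\tau\mathbf 1)).
$$

The vector $z=(z^{(1)},z^{(2)})$ is isotropic. With an independent $h\sim\mathcal N(0,I_n)$, put

$$
x=\operatorname{diag}(I_p,\Lambda)^{1/2}z,\qquad y=\tfrac12z+\tfrac{\sqrt3}2h.
$$

Then $E_{xx}=\operatorname{diag}(I_p,\Lambda)$, $E_{yy}=I$ and $T=I/2$. Each Gaussian component has covariance at most twice that of the mixture, so the mixture is sub-Gaussian.

We work on the event that $\|F_{xx}\|,\|F_{xy}\|,\|F_{yy}\|\le C\delta\le1/4$. Write $F=F_{xx}$ and $W=W(E_{xx},F)$, with blocks indexed by $1,2$. Since $\Sigma_{yy}^{-1/2}=(I+F_{yy})^{-1/2}$, equation (1) gives

$$
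\|\widehat T-T\|\ge\tfrac12\|W_{22}-I\|-C\delta. \tag{11}
$$

**Reduction to a Schur complement.** Let $Q_t^\Lambda,R_t^\Lambda$ be the matrices associated with $\Lambda$. Block inversion gives $(K_t)_{22}=(I+X_tR_t^\Lambda)^{-1}$, where

$$
X_t=F_{22}-F_{21}\bigl((1+t^2)I+F_{11}\bigr)^{-1}F_{12}.
$$

We have $\|X_t\|\le1/2$, $\|X_t-X_0\|\le4\|F\|^2t^2/(1+t^2)$ and $\|Q_t^\Lambda\|\le t^{-2}$. By (2),

$$
\|W_{22}-W(\Lambda,X_0)\|\le4\int_0^\infty\|Q_t^\Lambda\|\,\|X_t-X_0\|\,dt\le C\delta^2. \tag{12}
$$

**The bias.** Let $Y_1\in\mathbb R^{N\times p}$ and $Y_2\in\mathbb R^{N\times2m}$ have the samples of $z^{(1)}$ and $z^{(2)}$ as rows. On our event $Y_1$ has rank $p$, and

$$
X_0=F_{22}-\tfrac1NY_2^\top PY_2,
$$

where $P$ projects onto the column space of $Y_1$.

The rows of $Y_1$ with $\zeta=-1$ vanish, so $P$ only involves samples with $\zeta=1$. Condition on the signs and on any $Y_1$ of rank $p$. Then $Y_2^\top PY_2$ is Wishart with $p$ degrees of freedom and covariance $I+\Phi(\tau\mathbf 1)$.

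Put $\alpha=p/N\asymp\delta^2$. Applying Proposition 1 to this Wishart matrix and to $F_{22}$, we get with high probability

$$
\|X_0+\alpha I+\alpha\Phi(\tau\mathbf 1)\|\le C\sqrt{m/N}.
$$

Equivalently, $I+X_0=(1-\alpha)(I+X)$, where

$$
\|X+\Phi(\eta\mathbf 1)\|\le C\sqrt{m/N},\qquad \eta=\frac{\alpha\tau}{1-\alpha}.
$$

Choose $\tau$ so that $\eta=\min\{\alpha,c_1/\ell\}$ for a small constant $c_1$. Since $m\le\sqrt d$, we have $\ell\sqrt{m/N}\le C\delta$. Lemma 12 then gives

$$
\|W(\Lambda,X)-I\|\ge c\ell\eta-C\ell^2\eta^2-C\delta\ge c\min\{1,\ell\delta^2\}-C\delta.
$$

Finally, $W(\Lambda,X_0)=(1-\alpha)^{-1/2}W(\Lambda,X)$ differs from $W(\Lambda,X)$ by at most $C\delta^2$. Together with (11) and (12), this proves (10).

**Conclusion.** The Gaussian part of Theorem 7, proved independently below, gives error at least $c\min\{1,\delta\}$ with probability at least $1/2$. We use (10) when it applies and its first term is at least twice its second. In every other case we use the Gaussian bound, viewing a Gaussian as a mixture of two equal components. Either way, the error is at least $c\min\{1,\delta+\ell\delta^2\}$. This exceeds $\epsilon$ under the hypotheses of the theorem. ∎

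## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 6

We apply Section 3.1 with the roles of the two covariances reversed. Let $H$ be the empirical covariance in Algorithm 1 and let $H'=E_{xx}$. Then

$$
F=H^{-1/2}E_{xx}H^{-1/2}-I,\qquad W=E_{xx}^{-1/2}H^{1/2}.
$$

The eigenvalues of $I+F$ are the reciprocals of those of $E_{xx}^{-1/2}HE_{xx}^{-1/2}$. By Proposition 1, $\|F\|\le C\delta\le1/2$ with high probability. Condition on a first half for which this holds. The tree, $F$ and $W$ are now fixed.

Fix a depth $j<k$ and a node $J\in\mathcal D_j$. Write $p=p_j$ and $R=R_{t_J}$. Since $k\le2\log_2d+1$ and $N\ge Cd$, the batch size $n$ is at least $N/(4p)$. We have

$$
\widehat F_i-F=W^{-1}U_x\Theta^{(i)}U_x^\top W^{-\top},
$$

where $\Theta^{(1)},\dots,\Theta^{(p)}$ are independent copies of $\Theta_n$. In particular, Proposition 1 gives $\|\widehat F_i\|_{L_q}\le Cp$.

**Truncation error.** We have $G_{t_J}=\sum_{s\ge1}(-1)^{s-1}(FR)^{s-1}F$. The terms with $s>p$ have total norm at most

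$$
2^{1-p}\|F\|\le\frac{2\|F\|}{(j+2)^2}.
$$

**Sampling error.** For $s\le p$, telescoping gives

$$
\widehat F_1R\cdots R\widehat F_s-(FR)^{s-1}F=\sum_{i=1}^s(\widehat F_1R)\cdots(\widehat F_{i-1}R)\,(\widehat F_i-F)\,(RF)^{s-i}.
$$

After multiplication by $A_J^{1/2}$ on both sides, the $i$th term becomes $L^\top\Theta^{(i)}L'$, with

$$
L^\top=A_J^{1/2}(\widehat F_1R)\cdots(\widehat F_{i-1}R)W^{-1}U_x,\qquad L'=U_x^\top W^{-\top}(RF)^{s-i}A_J^{1/2}.
$$

Both factors are independent of $\Theta^{(i)}$. Put $\Pi=\prod_{h<i}\|\widehat F_h\|$. By (3), the matrices $L/(\sqrt2\,\Pi)$ and $L'/\sqrt2$ have spectral norm at most $1$ and squared Frobenius norm at most $2d2^{-j}$. (If $\Pi=0$, the term vanishes.)

Apply Proposition 1 conditionally on the earlier batches, and then use their independence:

$$
\|L^\top\Theta^{(i)}L'\|_{L_q}\le Cp\,\delta2^{-j/2}\|\Pi\|_{L_q}\le(Cp)^p\delta2^{-j/2}.
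$$

There are at most $p^2$ pairs $(s,i)$.

**Summing over the tree.** Taking the maximum over the $2^j$ nodes at depth $j$ costs a factor $2^{j/q}$. Hence the quantity $\beta$ of Lemma 2 satisfies

$$
\mathbb E\beta\le\sum_{j\ge0}\Bigl(\frac{2\|F\|}{(j+2)^2}+(Cp_j)^{p_j+2}\,2^{-(1/2-1/q)j}\,\delta\Bigr)\le C\delta.
$$

The series converges because $q>2$ and $p_j\log p_j=o(j)$.

By Markov's inequality and Lemma 2, $\|\widehat W-W\|\le C\delta$ with high probability. Since

$$
S_xE_{xx}^{1/2}-I=(\widehat W-W)W^{-1},
$$

the whitening error is at most $C\delta$. The same holds for $y$. We also have $\|F_{xy}\|\le C\delta$ with high probability, so (1) completes the proof. ∎

### C.2 Proof of Theorem 7

Let $n=d_x=d_y$, and let $e_i$ denote the standard basis vectors. Each case is an application of Lemma 11.

**Gaussian inputs.** Take identity auto-covariances and $T=\rho\phi e_1^\top$ with $\rho=5\epsilon$. Let $\phi$ range over a $1/2$-separated set of at least $e^{cn}$ unit vectors. The matrices are at least $\rho/2$ apart. The divergence from the standard Gaussian is $-\frac12\log(1-\rho^2)\le\rho^2$.

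**Bounded class.** Choose each index $i\le n$ with probability $\gamma$, and put $x=y=0$ if no index is chosen. Given $i$, put $(x,y)=(\xi e_i,\xi\xi'e_i)$. Here $\xi$ is a fair sign, and $\xi'$ is an independent sign with mean $3\epsilon$ if $i=i^*$ and mean $0$ otherwise.

Then $E_{xx}=E_{yy}=\gamma I$ and $T=3\epsilon\,e_{i^*}e_{i^*}^\top$. There are $n$ choices of $i^*$. The divergence from the model in which all signs are fair is at most $9\gamma\epsilon^2$.

**Bounded leverage.** Take the preceding family with index probability $1/n$, and multiply both views by $\sqrt n$. It has identity auto-covariances and leverage $n$. This gives the term $d\log d/\epsilon^2$. It remains to obtain the term $\ell^2d/\epsilon^2$ when $\ell\ge C$.

Take $m,p$ from (9), and let $\|\theta\|_\infty\le\eta\le1/2$. Define $z\in\mathbb R^p\times\mathbb R^m\times\mathbb R^m$ as follows.

- For each $j\le m$, with probability $1/n$ put $z=\xi\sqrt n\,(0,Ve_j,\xi'e_j)$. Here $\xi$ is a fair sign and $\xi'$ is an independent sign with mean $\theta_j$.
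- With the remaining probability, put $z=(1-m/n)^{-1/2}\operatorname{diag}(I_p,I-VV^\top,0)^{1/2}s$, where $s$ is uniform on $\{\pm1\}^n$.

Then $\|z\|^2\le2n$ and $\mathbb Ezz^\top=\operatorname{diag}(I_p,I+\Phi(\theta))$. With an independent sign $\zeta$ of mean $1/2$, put

$$
x=\operatorname{diag}(I_p,\Lambda)^{1/2}z/\sqrt2,\qquad y=\zeta z/\sqrt2.
$$

Both auto-covariances have their eigenvalues in $[4^{-m-1},1]$, and both leverages are at most $2d$. The lower diagonal block of $T$ is

$$
\tfrac12W(\Lambda,\Phi(\theta))\,(I+\Phi(\theta))^{1/2}.
$$

For $\eta\le c/\ell$, Lemma 12 shows that this block is within $C(\eta+\ell^2\eta^2)$ of $\frac12(I-M\circ\Phi(\theta))$.

Let $\theta_j=\pm\eta$ for $j\le m/2$, and let $\theta_j=0$ otherwise. The Varshamov–Gilbert lemma provides at least $e^{cm}$ such vectors that differ pairwise in at least $cm$ places. Since $\Phi$ is linear, part 2 of Lemma 12 shows that the corresponding matrices $T$ are separated by at least

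$$
c\ell\eta-C\eta-C\ell^2\eta^2.
$$

For $\ell$ large and $\epsilon$ small, this exceeds $2\epsilon$ when $\eta$ is a suitable constant times $\epsilon/\ell$.

Only the law of $\xi'$ depends on $\theta$, so the divergence from the model $\theta=0$ is at most $m\eta^2/n$. Lemma 11 therefore applies whenever $N\le cn/\eta^2$, and $n/\eta^2\asymp\ell^2d/\epsilon^2$. ∎
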